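\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The price of collapsing multiple endpoints before combining stages in adaptive bioequivalence trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive trial with $K$ endpoints can combine the stages separately for each endpoint and then apply the intersection-union principle. Alternatively, as proposed by {\O}sterdal, Raymond and Pipper, it can first collapse the endpoints into one p-value per stage and side. For normal endpoints with known covariance, we find the best performance of the second strategy over all valid stagewise tests, in two asymptotic regimes. In the first, $K\geq2$ is fixed, all endpoints are equally many standard deviations from the lower margin and further from the upper one, and two prespecified stage sizes grow proportionally. With an inverse normal or maximum combination test, the least attainable type 2 error is then asymptotically $K$ times that of the intersection-union approach. With a futility bound this ratio tends to one instead. In the second regime $K\to\infty$, and the number and sizes of the stages are fully adaptive. At level $0.05$ and any power of at least $0.335$, the best collapsed procedure needs, asymptotically and in the worst case, exactly twice the sample size of a fixed design planned at the true parameter. For the multi-stage intersection-union approach a factor $1+o(1)$ suffices. We also find the exact worst-case size of the originally proposed p-value, which exceeds the nominal level when its two endpoints have different variances.

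\medskip
\noindent\textbf{Keywords:} \emph{Adaptive design, Bioequivalence, Conditional error, Intersection-union test, Lower bounds, Multiple endpoints}
\end{abstract}

\section{Introduction}

Bioequivalence usually has to be shown for several endpoints at once. An adaptive trial must therefore aggregate evidence over endpoints and over stages, and this can be done in either order. The traditional order runs one sequential test for each endpoint and side, and requires all of them to reject \cite{bergerhsu,asakura}. {\O}sterdal, Raymond and Pipper \cite{orp} reverse it. At each stage they select the endpoint with the least favourable estimate, and they enter its p-value in a combination test. They show that this p-value is asymptotically valid at every fixed parameter value. They also observe that their test rejects whenever the traditional one does, provided that both stages select the same endpoint.

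One might hope to improve their procedure by choosing a better stagewise p-value. The largest marginal p-value is optimal among monotone tests \cite{laska}, but non-monotone tests can be uniformly more powerful \cite{berger89}. In fixed designs, multivariate equivalence tests can also be improved by exploiting the covariance \cite{boulaguiem}. A limit on the collapsing strategy must therefore cover all valid tests. We prove the following for normal endpoints with known covariance.
\begin{itemize}
\item[1)] If the ratio of the two standard deviations is $\omega\leq1$, the p-value of \cite{orp} has worst-case size $1-\Phi(\omega z_{1-u})$ at nominal level $u<1/2$, at every sample size.
\item[2)] In large two-stage trials with prespecified proportional stage sizes, the combination tests used in \cite{orp}, no futility bound, and $K$ endpoints equally close to the nearer margin, every valid way of collapsing multiplies the type 2 error by at least $K-o(1)$. This is attained.
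\item[3)] As $K\to\infty$, with any number of stages and any sample size reestimation, the optimal worst-case inflation of the sample size is an explicit function of level and power. It equals $2$ at all conventional values.
\end{itemize}

The closest general theory is that of Ramdas et al.\ \cite{ramdas}. They show that a supermartingale for a composite null remains one when the null distribution switches over time. They deduce that such supermartingales are powerless for testing exchangeability of binary data observed one at a time. Brannath and Fischer \cite{bf} identify conditional error methods with test supermartingales, and remark that one e-value per stage gives powerful tests in most problems relevant to clinical trials. The switching idea of \cite{ramdas} also underlies our bounds. Here, however, the investigator chooses the stages, and a single large stage allows no switching at all. The loss is therefore finite and depends on the design. To our knowledge its sharp value has not been determined before.

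To fix the model, let $X_1,X_2,\dots$ be independent $N_K(\theta,\Sigma)$ vectors of treatment contrasts. Here $K\geq2$, and $\Sigma$ is known and positive definite with diagonal entries $\sigma_k^2$. For a margin $\Delta>0$ put
$$
H_0^{k-}:\ \theta^{(k)}\leq-\Delta,\qquad H_0^{k+}:\ \theta^{(k)}\geq\Delta,\qquad H_0^-=\bigcup_kH_0^{k-},\qquad H_0^+=\bigcup_kH_0^{k+}.
$$
A sample of size $n$ with mean $\hat\theta$ gives the $2K$ statistics and p-values
$$
Z_-^{(k)}=\frac{\sqrt n(\Delta+\hat\theta^{(k)})}{\sigma_k},\qquad Z_+^{(k)}=\frac{\sqrt n(\Delta-\hat\theta^{(k)})}{\sigma_k},\qquad p_\pm^{(k)}=1-\Phi(Z_\pm^{(k)}).
$$
An extra subscript $j$ means that only the data of stage $j$ are used. The fixed design declares bioequivalence if the smallest of the $2K$ statistics is at least $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

Section \ref{sec:proc} defines the two classes of procedures and examines the p-value of \cite{orp}. Section \ref{sec:mult} treats two stages and fixed $K$, and Section \ref{sec:ssr} treats arbitrary sample size reestimation. Section \ref{sec:num} gives some numerical values and Section \ref{sec:disc} discusses the scope of the results. Proofs are in the Appendix.

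\section{Collapsed and endpointwise procedures}\label{sec:proc}

Stage $j$ consists of $n_j\geq1$ new observations, and $m_j=n_1+\dots+n_j$, with $m_0=0$. The history $\mathcal F_j$ contains the first $m_j$ observations and independent uniform random numbers $U_0,\dots,U_j$. The size $n_j$ may be any function of $\mathcal F_{j-1}$. Let $T$ be the total sample size at which bioequivalence is declared, with $T=\infty$ if this never happens.

A procedure is \emph{endpointwise} if each of the $2K$ hypotheses $H_0^{k\pm}$ has its own sequential test of level $\alpha$, and bioequivalence is declared once all have been rejected.

A procedure is \emph{collapsed} if each of $H=H_0^-$ and $H=H_0^+$ has a single sequence of conditional errors. That is, there are $\mathcal F_j$-measurable $A_j\in[0,1]$ with
\begin{equation}\label{ce}
A_0=\alpha,\qquad E_\theta(A_j\mid\mathcal F_{j-1})\leq A_{j-1}\quad\text{for every history and every }\theta\in H,
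\end{equation}
and $H$ is rejected only when $A_j=1$. Bioequivalence is declared once both hypotheses have been rejected. This is the conditional error formulation of \cite{bpb,bf}, with conditioning on the full history.

The main example is a two-stage combination test \cite{bk,bpb} applied to \emph{valid} stagewise p-values $q_1,q_2$ for $H$, meaning that
\begin{equation}\label{valid}
P_\theta(q_j\leq u\mid\mathcal F_{j-1})\leq u\quad\text{for every history, every }u\in[0,1]\text{ and every }\theta\in H.
\end{equation}
Here $A_1$ is the conditional error function evaluated at $q_1$, and $A_2$ is the indicator of rejection. The test that produces $q_2$ may be chosen using all stage 1 data.

For $K=2$, the proposal in \cite{orp} for $H_0^-$ is $p_{j-}^{min}=p_{j-}^{(k)}$, where $k$ minimises $\hat\theta_j^{(k)}$. The next result, proved in Appendix A.1, shows that its pointwise asymptotic validity cannot in general be strengthened to uniform validity.

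\begin{prop}\label{p1}
Let $K=2$, $\sigma_2=\omega\sigma_1$ with $0<\omega\leq1$, and $0<u<1/2$. For every stage size, the supremum of $P_\theta(p_{j-}^{min}\leq u)$ over $\theta\in H_0^-$ and over correlations in $(-1,1)$ equals $1-\Phi(\omega z_{1-u})$.
\end{prop}

This does not contradict Proposition 3 of \cite{orp}, because the worst parameter moves with the sample size. Such non-uniformity is familiar from inference after model selection \cite{leeb}.

If $\omega=1$, then $p_{j-}^{min}=\max_kp_{j-}^{(k)}$, which is valid. But a monotone combination of these maxima rejects only if the same combination rejects for each endpoint. Thus, with known variances, the proposal can gain over the endpointwise approach only when the variances differ, and then it is not valid for all correlations. We next ask what other collapsed procedures can achieve.

\section{Multiple endpoints in two stages}\label{sec:mult}

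Consider the maximum combination test of \cite{maurer}, as used in \cite{orp}. Let $0<\alpha_1<\alpha<\alpha_0\leq1$ and $w,w_\star\in(0,1)$. Put $c_1=z_{1-\alpha_1}$ and $c_0=z_{1-\alpha_0}$, so that $c_0=-\infty$ when there is no futility bound. With $y_j=\Phi^{-1}(1-q_j)$, the test rejects if $y_1\geq c_1$, or if $c_0<y_1<c_1$ and
\begin{equation}\label{comb}
\max\Big\{wy_1+\sqrt{1-w^2}\,y_2,\ w_\star y_1+\sqrt{1-w_\star^2}\,y_2\Big\}\geq c_2 .
\end{equation}
The constant $c_2$ is chosen to give level $\alpha$. The inverse normal test is the case $w=w_\star$.

Let $\beta_{IU}$ be the probability of not declaring bioequivalence when this test is applied endpointwise. Let $\beta_{col}$ be the infimum of the same probability when the test is applied to valid p-values for $H_0^-$ and $H_0^+$. The infimum includes p-values that are randomised, non-monotone, or tailored to the true $\theta$ and $\Sigma$.

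\begin{prop}\label{p2}
Fix $K\geq2$, $\Sigma$ and the combination test. Suppose that for some $g>0$ we have $\theta^{(k)}=-\Delta+g\sigma_k<0$ for all $k$. Let the stage sizes be non-random, with $n_1\to\infty$ and $n_2/n_1\to\lambda\in(0,\infty)$. Then
$$
\frac{\beta_{col}}{\beta_{IU}}\longrightarrow
\begin{cases}K&\text{if }\alpha_0=1,\\ 1&\text{if }\alpha_0<1.\end{cases}
$$
In both cases the p-values $\max_kp_{j\pm}^{(k)}$ attain the limit.
\end{prop}

The proof is in Appendix A.2. The limit does not depend on the correlations. The endpointwise procedure has $K$ ways to fail, one for each endpoint. The collapsed procedure has $K^2$, since one endpoint may do badly at stage 1 and another at stage 2. The proposition says that no valid p-value removes a non-vanishing fraction of these failures.

With a futility bound, failures are eventually dominated by futility stops, and collapsing gives neither a gain nor a loss to first order. The loss is still present in the trials that continue. By Lemma \ref{tail} in the Appendix, after any interim result with conditional error $A\in(0,1)$, every valid second-stage test of $H_0^-$ has conditional type 2 error at least
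$$
(K-o(1))\,\Phi(z_{1-A}-g\sqrt{n_2})\qquad\text{as }n_2\to\infty.
$$
This is $K$ times the value for one endpoint, even if stage 1 has settled all the other endpoints.

\section{Sample size reestimation}\label{sec:ssr}

Proposition \ref{p2} holds the design fixed. A collapsed procedure might do better with a design of its own, for instance by learning the required sample size and then putting nearly all observations in one stage. We now optimise over designs as well as tests.

Fix $0<\alpha<1-\beta<1$. For $\theta\in(-\Delta,\Delta)^K$, let $n^*(\theta)$ be the smallest real $n$ at which the fixed design has power $1-\beta$. This is the sample size one would plan if $\theta$ were known. Put $g(\theta)=\min_k(\Delta-|\theta^{(k)}|)/\sigma_k$.

A \emph{planning problem} specifies $K$, $\Sigma$ and a set $\Theta\subset(-\Delta,\Delta)^K$ of alternatives at which power is wanted. Procedures may depend on all three. A sequence of planning problems is \emph{regular} if, for some constant $M$,
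$$
N:=\inf_{\Theta}n^*(\theta)\to\infty,\qquad \sup_{\Theta}n^*(\theta)\leq MN,\qquad \inf_\Theta g(\theta)^2n^*(\theta)\to\infty .
$$
The second condition says that the required sample size is known in advance up to a bounded factor. The third says that it is large compared with what any single endpoint requires, which forces $K\to\infty$.

We ask for which $c$ a procedure can have $P_\theta(T\leq c\,n^*(\theta))\geq1-\beta$ throughout $\Theta$. Define
$$
h=\frac{1-\beta-\alpha}{1-\alpha},\qquad \Psi(h)=\frac{(1+h)^{1+h}}{h^h},\qquad c^*=\min\{2,\Psi(h)\}.
$$

\begin{prop}\label{p3}\leavevmode
\begin{itemize}
\item[(i)] Let $c>1$. Along every regular sequence there are endpointwise procedures with $\inf_\Theta P_\theta(T\leq c\,n^*(\theta))\to1$.
\item[(ii)] Let $c>c^*$. Along every regular sequence there are collapsed procedures with $\liminf\inf_\Theta P_\theta(T\leq c\,n^*(\theta))>1-\beta$.
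\item[(iii)] Let $c<c^*$ and $0\leq\rho<1$. There is a regular sequence, with equal variances and all correlations equal to $\rho$, along which
$$
\limsup\ \sup_{\text{collapsed procedures}}\ \inf_{\theta\in\Theta}P_\theta\big(T\leq c\,n^*(\theta)\big)<1-\beta .
$$
\end{itemize}
The procedures in (i) and (ii) use a bounded number of stages. In (iii) the number of stages is unrestricted.
\end{prop}

The proof is in Appendix A.3. The function $\Psi$ is increasing and $\Psi(0.3)>2$. Hence $c^*=2$ whenever $h\geq0.3$, which for $\alpha=0.05$ means any power of at least $0.335$.

The factor 2 is attained by a plain design. Run a pilot until the endpointwise analysis succeeds, then confirm the result in one new stage of slightly larger size. By (iii), no way of reusing the pilot evidence within a collapsed procedure improves the worst case to first order.

The lower bound rests on two facts about a suitable family of alternatives. First, a stage somewhat smaller than $n^*$ cannot exclude that one of the many endpoints lies on the margin, so it adds almost nothing to the conditional error. Second, before about $n^*$ observations have been collected, one cannot exclude a small group of harder endpoints that would increase $n^*$. To finish within less than $2n^*$ observations, the procedure must therefore start a stage of size about $n^*$ before it can learn $n^*$. What remains is a variant of the online bidding problem \cite{chrobak}. The geometric stage sizes with a random offset, which give the branch $\Psi(h)$, are the standard strategy for that problem.

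\section{Numerical illustration}\label{sec:num}

The following values come from closed formulas.

One design in \cite{orp} has $\alpha=0.05$ and $\alpha_1=0.030$. For $\omega=2/3$, Proposition \ref{p1} gives a worst-case probability $1-\Phi(1.254)=0.105$ of wrongly rejecting $H_0^-$ at stage 1. At the parameters used in its proof, both means approach $-\Delta$ as $n_1$ grows, so $H_0^+$ is rejected at stage 1 with probability tending to one. For correlation close to one and large $n_1$, the probability of falsely declaring bioequivalence thus exceeds $0.10$ at the interim analysis alone. The simulations in \cite{orp} use equal variances and do not include this situation.

For two highly correlated endpoints, the shift behind Proposition \ref{p2} is modest. Take equal stages with total size $n$, equal weights and correlation $\rho$. The smaller of the two endpointwise inverse normal statistics has mean $g\sqrt n-\sqrt{(1-\rho)/\pi}$. The statistic based on the stagewise maximal p-values has mean $g\sqrt n-\sqrt{2(1-\rho)/\pi}$. At $\rho=0.8$, the value used in \cite{orp}, the two deductions are $0.25$ and $0.36$.

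\section{Discussion}\label{sec:disc}

A collapsed procedure keeps its level even if the non-equivalent endpoint changes from stage to stage. Propositions \ref{p2} and \ref{p3} give the exact asymptotic cost of this extra protection in two regimes. When the treatment effect is the same in all stages, they support combining the stages first. This extends to endpoints the argument made in \cite{orp} for the two sides of the equivalence hypothesis, that what has already been established should not be tested again.

The bounds also apply to anytime-valid tests. If $E_j$ is a nonnegative $\mathcal F_j$-supermartingale for the union hypothesis with $E_0=1$, then $\min(1,\alpha E_j)$ satisfies (\ref{ce}). Simultaneous equivalence is thus a clinical trial problem in which one e-value per stage, as discussed in \cite{bf}, has a first-order cost even with optimally chosen stages.

Both efficiency results are asymptotic, and they do not exclude gains at particular finite sample sizes. Proposition \ref{p2} covers two endpoints, but concerns high power and equal standardised distances to the margin. Proposition \ref{p3} concerns fixed power, but its example has a very large number of endpoints and a range $M$ that depends on $c$. It does not say that collapsing doubles the size of a trial with two endpoints. Finally, a procedure that is valid for unknown $\Sigma$ is valid for each known $\Sigma$, so the lower bounds apply to it. We have proved the matching upper bounds only for known $\Sigma$.

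\section*{Appendix}

\subsection*{A.1.\enspace Proof of Proposition \ref{p1}}

Put $z=z_{1-u}>0$ and $Y_k=\sqrt{n_j}(\hat\theta_j^{(k)}+\Delta)/\sigma_1$. The standard deviations of $Y_1$ and $Y_2$ are $1$ and $\omega$, and
$$
\{p_{j-}^{min}\leq u\}=\{z\leq Y_1\leq Y_2\}\cup\{\omega z\leq Y_2<Y_1\}\subset\{\min(Y_1,Y_2)\geq\omega z\}.
$$
The probability is therefore at most $1-\Phi(\omega z)$ under $H_0^{1-}$, and at most $1-\Phi(z)$ under $H_0^{2-}$.

Conversely, choose $\theta$ so that $EY_1=0$ and $EY_2=\omega(1-\omega)z$. As the correlation tends to one, $(Y_1,Y_2)$ converges in law to $(\xi,\ \omega(1-\omega)z+\omega\xi)$, with $\xi$ standard normal. If $\omega<1$ and $\xi>\omega z$, this point lies in the open set $\{\omega z<Y_2<Y_1\}$. If $\omega=1$ and $\xi>z$, it lies in the open set $\{\min(Y_1,Y_2)>z\}$. In each case that open set is contained in the rejection region, so the rejection probability tends to $1-\Phi(\omega z)$. \qed

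\subsection*{A.2.\enspace Proof of Proposition \ref{p2}}

We first bound the type 2 error of an arbitrary stagewise test, uniformly in its level.

\begin{lemma}\label{tail}
Let $Z$ be $K$-variate normal with unit variances and positive definite covariance $\Omega$, whose largest off-diagonal entry is $\bar\rho<1$. Let $s,t>0$ and $\nu=\min(t,s/2)$. Suppose that $0\leq\psi\leq1$ and that $E\psi(Z)\geq\Phi(t-s)$ whenever some coordinate of $EZ$ is zero. Then, when $EZ=(t,\dots,t)$,
$$
E\psi(Z)\geq K\Phi(-s)-K^2\exp\Big\{-\frac{s^2}2-s\Big(\frac{(1-\bar\rho)\nu}{2}-\frac{\log K}{t}\Big)\Big\}.
$$
In particular, for every $\epsilon\in(0,1)$ there is $s_0$, not depending on $\psi$, such that $E\psi(Z)\geq(K-\epsilon)\Phi(-s)$ for all $s,t\geq s_0$.
\end{lemma}

\begin{proof}
Take expectations at mean $(t,\dots,t)$ and put $\xi_k=Z_k-t$. Define
$$
Y_k=e^{-t(\xi_k+s)},\qquad I_k=I(Y_k\geq1)=I(\xi_k\leq-s),\qquad V_k=\min(Y_k,1).
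$$
Shifting the mean by $-t$ times column $k$ of $\Omega$ makes its $k$th coordinate zero. The likelihood ratio of this shift is proportional to $Y_k$, and after the shift $I_k$ has expectation $\Phi(t-s)$. Hence $E\{Y_k(\psi-I_k)\}\geq0$ for each $k$. Subtracting these terms from $E\psi$ gives
\begin{align*}
E\psi&\geq E\Big\{\psi\Big(1-\sum_kY_k\Big)+\sum_kY_kI_k\Big\}\geq E\Big\{\sum_kY_kI_k-\Big(\sum_kY_k-1\Big)^+\Big\}\\
&=E\Big\{\sum_kI_k-\Big(\sum_kV_k-1\Big)^+\Big\}.
\end{align*}
For the equality, the two integrands are identical if all $I_k=0$, and otherwise both equal $1-\sum_kY_k(1-I_k)$.

If $\sum_kV_k>1$, then some $Y_k>1/K$. Since $V_k\leq1$ and $\nu\leq t$,
$$
\Big(\sum_kV_k-1\Big)^+\leq\sum_{k\neq l}I(Y_k>1/K)V_l\leq\sum_{k\ne l}(KY_k)^{(s-\nu)/t}\,Y_l^{\nu/t}.
$$
The term $(k,l)$ has expectation $K^{(s-\nu)/t}\exp\{-s^2/2-(1-\Omega_{kl})\nu(s-\nu)\}$. Now use $s/2\leq s-\nu\leq s$ to obtain the first claim. The second follows from $\Phi(-s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$.
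\end{proof}

Let $\mathcal N$ be the set of $(y_1,y_2)\in[-\infty,\infty]^2$ at which the combination test does not reject. It is a lower set: decreasing a coordinate never leads out of it. Put $t_j=g\sqrt{n_j}$, let $\zeta=(\zeta_1,\zeta_2)\sim N_2((t_1,t_2),I)$, and put $b=P(\zeta\in\mathcal N)$. Every pair $(Z_{1-}^{(k)},Z_{2-}^{(l)})$ has the law of $\zeta$.

For valid p-values $q_j$ for $H_0^-$, put $W_j=\Phi^{-1}(1-q_j)$. Fix the history before stage $j$, and let $\psi$ be the conditional probability of $\{W_j\leq t_j-s\}$ given the sufficient statistic $(Z_{j-}^{(k)})_k$. By (\ref{valid}), Lemma \ref{tail} applies to $\psi$. So, for large $n_1$ and every lower set $B\subset[-\infty,\infty]$,
\begin{equation}\label{dom}
P(W_j\in B\mid\mathcal F_{j-1})\geq(K-\epsilon)P(\zeta_j\in B,\ \zeta_j\leq t_j-s_0).
\end{equation}
We first evaluate the probabilities of not rejecting $H_0^-$, in two cases.

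\medskip\noindent\emph{Case 1: $\alpha_0=1$.} Apply (\ref{dom}) with $j=2$ to the section of $\mathcal N$ at $W_1$. This gives $P(W\in\mathcal N)\geq(K-\epsilon)Ef(W_1)$, where
$$
f(y)=P\{(y,\zeta_2)\in\mathcal N,\ \zeta_2\leq t_2-s_0\}
$$
is non-increasing. Apply (\ref{dom}) with $j=1$ to the sets $\{f>u\}$ and integrate over $u\in(0,1)$. The result is
\begin{equation}\label{square}
P(W\in\mathcal N)\geq(K-\epsilon)^2P(\zeta\in\mathcal N,\ \zeta_1\leq t_1-s_0,\ \zeta_2\leq t_2-s_0).
\end{equation}

We show that the last probability is $(1-o(1))b$. The finite part of $\mathcal N$ is the intersection of three half-planes, with outer normals $(1,0)$, $(w,\sqrt{1-w^2})$ and $(w_\star,\sqrt{1-w_\star^2})$. Let $\mathcal C$ be the closed cone obtained by moving their boundaries to the origin. We have $(t_1,t_2)/\sqrt{n_1}\to\tau=g(1,\sqrt\lambda)\notin\mathcal C$. Let $y^*$ be the projection of $\tau$ on $\mathcal C$, and put $d=|\tau-y^*|>0$.

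The vector $\tau-y^*$ is a nonnegative combination of the normals active at $y^*$. If it involved only $(1,0)$, then $y^*=(0,\tau_2)$, which is not in $\mathcal C$. So both coordinates of $\tau-y^*$ are positive. By uniqueness of the projection, the distance $d_j\in(0,\infty]$ from $\tau$ to $\mathcal C\cap\{y_j\geq\tau_j\}$ exceeds $d$. After division by $\sqrt{n_1}$ the constants $c_1,c_2,s_0$ tend to zero, and $\mathcal C$ is the closure of its interior. The usual Gaussian tail bounds therefore give
$$
\frac{\log b}{n_1}\to-\frac{d^2}2,\qquad \limsup\frac{\log P(\zeta\in\mathcal N,\ \zeta_j>t_j-s_0)}{n_1}\leq-\frac{d_j^2}{2}<-\frac{d^2}2 .
$$
Since $\epsilon$ is arbitrary, (\ref{square}) yields $P(W\in\mathcal N)\geq(K^2-o(1))b$, uniformly over valid p-values. For the maximal p-values, $W$ equals one of the $K^2$ pairs $(Z_{1-}^{(k)},Z_{2-}^{(l)})$, so $P(W\in\mathcal N)\leq K^2b$.

The endpointwise procedure fails on a union of $K$ events, each of probability $b$. If endpoints $k\neq l$ both fail, the average of their two vectors of statistics lies in $\mathcal N$, by convexity. That average has mean $(t_1,t_2)$ and covariance $\frac12(1+\Omega_{kl})I$, where $\Omega$ is the correlation matrix of $\Sigma$. It lies in $\mathcal N$ with probability at most $\exp\{-n_1(d^2-o(1))/(1+\Omega_{kl})\}=o(b)$. By the Bonferroni inequalities the union has probability $(K-o(1))b$.

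\medskip\noindent\emph{Case 2: $\alpha_0<1$.} Write $b=b_1+b_2$, where $b_1=\Phi(c_0-t_1)$ and $b_2=P(\zeta\in\mathcal N,\ \zeta_1>c_0)$. With $c_3=(c_2-wc_0)/\sqrt{1-w^2}$,
$$
b_2\leq\Phi(c_1-t_1)\Phi(c_3-t_2)=b_1e^{-t_2^2/2+O(\sqrt{n_1})}=o(b_1).
$$
By (\ref{dom}), every valid $q_1$ leads to a futility stop with probability at least $(K-o(1))b_1$. This includes the maximal p-value, which crosses the futility bound exactly when some endpointwise p-value does. Both the endpointwise procedure and the one based on maximal p-values fail with probability at most $Kb_1+K^2b_2$. Their failure probabilities, and the infimum over valid p-values, are thus all $(K+o(1))b$.

\medskip
Finally, in both cases $-n_1^{-1}\log b$ tends to a positive constant times $g^2$. Since all $\theta^{(k)}<0$, the standardised distances to the upper margin are at least some $g'>g$. The endpointwise procedure and the one based on maximal p-values therefore fail to reject $H_0^+$ with probability at most $K^2$ times the value of $b$ at $g'$. This is $o(b)$, and the proposition follows. \qed

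\subsection*{A.3.\enspace Proof of Proposition \ref{p3}}

Differentiation shows that
\begin{equation}\label{psi}
\Psi(h)=\min_{r>1}\frac{r^{1+h}}{r-1},\quad\text{attained at } r=\frac{1+h}h .
\end{equation}
The function $\Psi$ is continuous and increasing, with $\Psi(0+)=1$. We need two lemmas. Let $G(n)$ be the smallest of the $2K$ statistics computed from $n$ observations.

\begin{lemma}\label{thr}
Fix $\gamma>1$ and $z\in\mathbb R$. Along a regular sequence, $P_\theta(G(n)\geq z)\to1$ uniformly over $\theta\in\Theta$ and $n\geq\gamma n^*(\theta)$, and $P_\theta(G(n)\geq z)\to0$ uniformly over $\theta\in\Theta$ and $n\leq n^*(\theta)/\gamma$.
\end{lemma}

\begin{proof}
The law of $G(n)$ is that of $\tilde G(n)=\min_{l\leq 2K}(\xi_l+g_l\sqrt n)$. Here the $\xi_l$ are jointly normal with mean zero and variance one, and $g_l\geq g(\theta)$. The variable $\tilde G(n^*)$ is a 1-Lipschitz function of a standard normal vector, so its variance is at most one by the Gaussian Poincar\'e inequality. Since $P(\tilde G(n^*)\geq z_{1-\alpha})=1-\beta$, Chebyshev's inequality gives $|E\tilde G(n^*)-z_{1-\alpha}|\leq\min(\beta,1-\beta)^{-1/2}$. So $\tilde G(n^*)$ is uniformly bounded in probability. The claim follows because $\tilde G(n)-\tilde G(n')\geq g(\theta)(\sqrt n-\sqrt{n'})$ for $n\geq n'$, and $g(\theta)\sqrt{n^*}\to\infty$ uniformly.
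\end{proof}

The second lemma is the classical bound for detecting one shifted coordinate \cite{ingster}. We include the truncated second moment proof to obtain an explicit rate.

\begin{lemma}\label{hide}
If $0\leq\mu\leq\sqrt{2\log d}$, the total variation distance between $N_d(0,I)$ and $d^{-1}\sum_kN_d(-\mu e_k,I)$ is at most $\exp\{-(\sqrt{2\log d}-\mu)^2/4\}$. Here $e_k$ is the $k$th unit vector.
\end{lemma}

\begin{proof}
By symmetry we may replace $-\mu$ by $\mu$. Let $\xi\sim N_d(0,I)$ and $s=\sqrt{2\log d}-\mu$. Put $\ell_k=e^{\mu\xi_k-\mu^2/2}$ and $\ell_k'=\ell_kI(\xi_k\leq\mu+s)$. Then
$$
E(\ell_k-\ell_k')=\Phi(-s)\leq\tfrac12e^{-s^2/2},\qquad E(\ell_k')^2\leq e^{\mu^2/2+\mu s}=de^{-s^2/2}.
$$
Hence $E|d^{-1}\sum_k\ell_k-1|\leq e^{-s^2/4}+2\Phi(-s)\leq2e^{-s^2/4}$. The total variation distance is half the left side.
\end{proof}

\subsubsection*{Part (i)}

Fix $\gamma>1$ and an integer $R$ with $\gamma^R\geq\gamma M$. Analyse the accumulated data at total sample sizes $\lceil N\gamma^i\rceil$, $i=0,\dots,R$. At each analysis test every $H_0^{k\pm}$ at level $\alpha/(R+1)$. Let $T_0$ be the first of these sample sizes at which all $2K$ tests reject together. One of the analyses lies in $[\gamma n^*,\gamma^2n^*+1]$. By Lemma \ref{thr}, with probability tending to one uniformly on $\Theta$,
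\begin{equation}\label{T0}
n^*/\gamma<T_0\leq\gamma^2n^*+1.
\end{equation}
Since $T\leq T_0$, it suffices to take $\gamma^2<c$.

\subsubsection*{Part (ii)}

Suppose first that $c>2$. Run the design of part (i) until $T_0$, keeping $A_j=\alpha$. If $T_0$ is finite, take one more stage of size $\lceil\gamma^2T_0\rceil$. Set both conditional errors to one if the smallest statistic of that stage alone is at least $z_{1-\alpha}$, and to zero otherwise. This satisfies (\ref{ce}). On the event (\ref{T0}) the last stage has size at least $\gamma n^*$, so it succeeds with probability tending to one. The total sample size is then at most $(\gamma^2+\gamma^4+o(1))n^*$. Take $\gamma$ close to one.

Suppose next that $c>\Psi(h)$. Choose $h'\in(h,1)$ and $\gamma>1$ with $\gamma\Psi(h')<c$. Since $\alpha+(1-\alpha)h=1-\beta$, there is $\alpha'\in(0,\alpha)$ with $\alpha'+(1-\alpha')h'>1-\beta$. Put $r=(1+h')/h'$ and take an integer $R$ with $r^R\geq\gamma M$.

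After a first stage of one observation, declare bioequivalence with probability $\alpha'$, using $U_1$. Otherwise take stages of sizes $\lceil Nr^{i+U_0}\rceil$, $i=0,\dots,R$. Apply the fixed design test to each stage alone at level $(\alpha-\alpha')/(R+1)$, and stop at the first success. Then (\ref{ce}) holds with $A_j$ equal to one after a declaration and to the unspent level before it.

The first number $Nr^{i+U_0}$ that is at least $\gamma n^*$ equals $\gamma n^*r^V$, where $V$ is uniform on $[0,1)$ and independent of the data and of $U_1$. The corresponding stage succeeds with probability tending to one. If $V\leq h'$, it ends by total sample size
$$
\gamma n^*r^{h'}\frac r{r-1}+R+2=\gamma\Psi(h')n^*+R+2 .
$$
Hence $\inf_\Theta P_\theta(T\leq cn^*)\geq\alpha'+(1-\alpha')h'-o(1)$.

\subsubsection*{Part (iii)}

We may assume $1<c<c^*$. Choose $\gamma>1$ and $h'\in(0,h)$, and then an integer $R$, such that
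\begin{equation}\label{const}
C:=c\gamma^2\ \text{ satisfies }\ C\gamma\leq\min\{2,\Psi(h')\},\qquad h'':=h'+\frac{2}{R\log\gamma}<h .
\end{equation}
Put $\eta=(1-\gamma^{-1/2})^2/3$ and choose $\kappa\in(0,1)$ with $\gamma\kappa^2<\eta$. These constants stay fixed, and the sequence is indexed by $L\to\infty$. All $o(1)$ terms below are uniform over procedures.

\medskip\noindent\emph{Step 1: the alternatives.} Put
$$
x_i=L\gamma^i\quad(0\leq i\leq R),\qquad a_i=\Delta\kappa^i,\qquad K_i=\lceil e^{x_ia_i^2/2}\rceil\quad(1\leq i\leq R).
$$
Then $\log K_{i+1}/\log K_i\to\gamma\kappa^2<\eta$. With $\delta=K_R^{-\eta}$ we have
\begin{equation}\label{small}
K_{i+1}K_i^{-\eta}\to0,\qquad L\delta\to0 .
\end{equation}
Take $K=K_1$ and $\Sigma=I+v\mathbf 1\mathbf 1^T$, where $v=\rho/(1-\rho)$.

A \emph{chain} is a sequence of sets $\{1,\dots,K\}=S_1\supset\dots\supset S_R$ with $|S_i|=K_i$. Given a chain, let $\theta_i$ have $k$th coordinate $-\Delta+a_l$, where $l$ is the largest index $l\leq i$ with $k\in S_l$. Let $\Theta$ consist of $\theta_1,\dots,\theta_R$ for all chains.

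We claim that $n^*(\theta_i)/x_i\to1$. The coordinates of $\sqrt n(\hat\theta-\theta)$ can be written as $\xi_k+\sqrt v\,\xi_0$, with independent standard normal $\xi_0,\dots,\xi_K$. Both $\max_{k\in S_l}\xi_k$ and $-\min_{k\in S_l}\xi_k$ equal
$$
(1+o_P(1))\sqrt{2\log K_l}=(1+o_P(1))a_l\sqrt{x_l}.
$$
Fix $\epsilon\in(0,1)$. If $n=(1+\epsilon)x_i$, then $n\geq(1+\epsilon)x_l$ for all $l\leq i$. Every coordinate is further from the upper margin than from the lower one, so $G(n)\to\infty$ in probability. If $n=(1-\epsilon)x_i$, the coordinates in $S_i$ give $G(n)\to-\infty$ in probability. This proves the claim. It follows that the sequence is regular and that, for large $L$,
\begin{equation}\label{budget}
c\,n^*(\theta_i)\leq c\gamma x_i=Cx_{i-1}.
\end{equation}

\medskip\noindent\emph{Step 2: what small samples cannot detect.} Suppose that a mean vector equals $-\Delta+a_i$ on a given set of at least $K_i/2$ coordinates. Choose one of these coordinates uniformly and lower it by a fixed amount of at most $a_i$. For large $L$, the law of $n\leq x_{i-1}$ observations then changes by at most $K_i^{-\eta}$ in total variation. Indeed, the sample mean is sufficient, and adding the common noise $\sqrt v\,\xi_0$ cannot increase the distance. Lemma \ref{hide} thus applies with $d\geq K_i/2$ and
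$$
\mu\leq a_i\sqrt{x_{i-1}}\leq\gamma^{-1/2}\sqrt{2\log K_i}.
$$
We use this fact twice.

First, fix a collapsed procedure and let $A_j$ be its conditional errors for $H_0^-$. We may freeze $A_j$ once it reaches one or the trial stops, and add stages of size one after stopping. Lowering a uniformly chosen coordinate of $\theta_i$ in $S_i$ by $a_i$ gives a mixture of points of $H_0^-$. Since $0\leq A_j\leq1$, condition (\ref{ce}) implies
\begin{equation}\label{drift}
E_{\theta_i}(A_j\mid\mathcal F_{j-1})\leq A_{j-1}+\delta\qquad\text{whenever }n_j\leq x_{i-1}.
\end{equation}

Second, let $P_i$ be the law of the observations and random numbers when the chain is uniformly distributed and $\theta=\theta_i$. Write $E_i$ for its expectation. Given $S_1,\dots,S_i$, we can pass from $\theta_i$ to $\theta_{i+1}$ by drawing the elements of $S_{i+1}$ from $S_i$ one at a time, without replacement, and lowering each by $a_i-a_{i+1}$. At least $K_i/2$ candidates remain at each draw. Conditioning on the earlier draws and using the triangle inequality, we see that $P_i$ and $P_{i+1}$ differ by at most $K_{i+1}K_i^{-\eta}$ on the first $\lfloor x_{i-1}\rfloor$ observations. Summing these bounds from $i$ to $R-1$ and using (\ref{small}) gives
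\begin{equation}\label{blind}
E_iF=E_RF+o(1),
\end{equation}
uniformly over all $[0,1]$-valued functions $F$ of the random numbers and the first $\lfloor x_{i-1}\rfloor$ observations.

\medskip\noindent\emph{Step 3: the large stage must be chosen early.} Define
$$
J_i=\min\{j\geq0:m_{j+1}>x_{i-1}\},\qquad J_i'=\min\{j\geq0:m_{j+1}>Cx_{i-1}\},
$$
$$
B_i=\{n_{J_i+1}>x_{i-1},\ m_{J_i+1}\leq Cx_{i-1}\}.
$$
Since $n_{j+1}$ is $\mathcal F_j$-measurable, $J_i\leq J_i'\leq Cx_{i-1}$ are stopping times and $B_i\in\mathcal F_{J_i}$.

A stage of size above $x_{i-1}$ that ends by $Cx_{i-1}\leq2x_{i-1}$ must start before $x_{i-1}$ and end after it. It is therefore stage $J_i+1$. So on $B_i^c$ all stages up to $J_i'$ have size at most $x_{i-1}$, and (\ref{drift}) applies to them. Moreover, $T\leq Cx_{i-1}$ implies $A_{J_i'}=1$. Optional stopping, applied for each chain, gives
$$
P_i(T\leq Cx_{i-1})\leq P_i(B_i)+E_i\{I(B_i^c)A_{J_i}\}+Cx_{i-1}\delta .
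$$
The variable $I(B_i^c)(1-A_{J_i})$ depends only on the random numbers and the first $\lfloor x_{i-1}\rfloor$ observations. By (\ref{small}) and (\ref{blind}),
\begin{equation}\label{fail}
P_i(T>Cx_{i-1})\geq E_R\{I(B_i^c)(1-A_{J_i})\}-o(1).
\end{equation}

\medskip\noindent\emph{Step 4: on every path, at most $h''R$ of the events $B_i$ occur.} Say that a stage running from total sample size $m$ to $m'$ \emph{covers} $i\in\{1,\dots,R\}$ if
$$
m'/C\leq x_{i-1}<m'-m .
$$
If $B_i$ occurs, some stage covers $i$. The $x_i$ form a geometric sequence, so a stage that covers any index covers at most $\log_\gamma\{C\gamma(1-m/m')\}$ indices. By (\ref{const}) this is at most $\log_\gamma2$. If $m>0$, then by (\ref{const}) and (\ref{psi}) with $r=m'/m$, it is also at most $h'\log_\gamma(m'/m)$.

Every covering stage ends in $(L,Cx_{R-1}]$. All covering stages after the first therefore occupy non-overlapping subintervals of $(L,Cx_{R-1}]$. Use the first bound for the first covering stage and the second bound for the rest. This gives
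\begin{equation}\label{count}
\sum_{i=1}^RI(B_i)\leq\log_\gamma2+h'\log_\gamma(C\gamma^{R-1})\leq h'R+2\log_\gamma2\leq h''R .
\end{equation}

\medskip\noindent\emph{Step 5: averaging.} Work under $\theta_R$ for a fixed chain. By (\ref{drift}), $D_j=1-A_j+j\delta$ is a positive submartingale up to time $J_R$. Define
$$
\Lambda_0=1-\alpha,\qquad \Lambda_j=\Lambda_{j-1}\frac{D_j}{E(D_j\mid\mathcal F_{j-1})}\quad(1\leq j\leq J_R).
$$
Stopped at $J_R$, this is a nonnegative martingale, and $\Lambda_j\leq D_j$ by induction. Since $J_i\leq J_R\leq x_{R-1}$ and $B_i\in\mathcal F_{J_i}$,
$$
E\{I(B_i^c)(1-A_{J_i})\}\geq E\{I(B_i^c)\Lambda_{J_i}\}-x_{R-1}\delta=E\{I(B_i^c)\Lambda_{J_R}\}-o(1).
$$
Average over $i$, using (\ref{count}) and $E\Lambda_{J_R}=1-\alpha$, and then average over chains. Together with (\ref{budget}) and (\ref{fail}) this yields
$$
\sup_{\theta\in\Theta}P_\theta\big(T>c\,n^*(\theta)\big)\geq\frac1R\sum_{i=1}^RP_i(T>Cx_{i-1})\geq(1-h'')(1-\alpha)-o(1).
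$$
Finally, $(1-h'')(1-\alpha)>(1-h)(1-\alpha)=\beta$. \qed

\end{document}
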